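# Consistency and inconsistency of adaptive Bayes procedures in inverse problems for the white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mildly ill-posed inverse problem, a Gaussian prior of fixed regularity gives a consistent posterior at every square-summable parameter. We show that this property is lost when the regularity is chosen by the standard empirical or hierarchical Bayes method. These posteriors are consistent if and only if the energy of the truth in the $j$th dyadic block of coordinates is $o(\log j/j)$. At topologically generic truths they escape from every ball along a subsequence. For an arbitrary hyper-prior we compute the largest limiting radius of the posterior exactly, which identifies the hyper-priors that are consistent everywhere. With an additional random scale, consistency in the direct problem holds throughout the Sobolev space of order $\beta$ if and only if $\beta\ge1/2$.

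## 1. Introduction

Gaussian priors are a standard means of regularization in statistical inverse problems. Their performance depends on a regularity parameter, and it is customary to let the data choose it, by maximizing the marginal likelihood or through a hyper-prior. The usual justification is robustness: a fixed prior is rate-optimal only if it matches the truth, whereas a data-driven prior adapts. In this paper we ask whether something is lost in the exchange. A Gaussian prior of fixed regularity may be slow, but its posterior is consistent at every parameter. Is this still true when the data choose the regularity?

We work in the sequence model
$$Y_i=\kappa_i\mu_i+n^{-1/2}Z_i,\qquad C^{-1}i^{-p}\le\kappa_i\le Ci^{-p},\qquad i=1,2,\dots,\tag{1.1}$$
where the $Z_i$ are independent and standard normal, the $\kappa_i$ are known, $p\ge0$, and $\mu\in\ell_2$ is unknown. The priors are
$$\Pi_\alpha=\bigotimes_{i\ge1}\mathcal N(0,i^{-1-2\alpha}),\qquad\alpha>0.\tag{1.2}$$

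Contraction rates for fixed $\alpha$ were found in [10], and adaptation in the direct problem goes back to Belitser and Ghosal [4]. The procedures studied here are those of Knapik, Szabó, van der Vaart and van Zanten [9], who proved that the empirical and the hierarchical Bayes choice of $\alpha$ attain the minimax rate, up to a slowly varying factor, on every Sobolev ball of positive order. These procedures have become a basic example of Bayesian adaptation [5, Section 3.3]. Their credible sets were analysed in [14], and Bernstein–von Mises theorems in weak norms were proved in [11].

Rousseau and Szabó [12] developed a general theory that bounds the rate at an individual truth from both sides, and applied it in direct problems to a truncated version of (1.2). The choice of a scale parameter was studied in [13]. Agapiou and Savva [1] treat non-Gaussian priors and the joint choice of scale and regularity, with $\alpha$ in a compact subset of $(0,\infty)$. Giordano and Szabó [8] obtain adaptation in nonlinear inverse problems by selecting a truncation level. To our knowledge, it has not been determined at which truths the procedures of [9] are consistent.

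We prove that the empirical Bayes posterior, and the hierarchical posterior for any of the usual hyper-priors, is consistent at $\mu_0$ exactly when
$$\sum_{2^j\le i<2^{j+1}}\mu_{0,i}^2=o\Big(\frac{\log j}{j}\Big).$$
This condition does not depend on $p$, and it fails for some absolutely summable sequences. We then consider all hyper-priors and find those that restore consistency on $\ell_2$. The critical size for the prior mass of $(0,\alpha]$ is $\exp(-\alpha^{-1/(2\alpha)})$, so even the inverse gamma distribution is far too heavy at zero. Finally, we show that adding a random scale extends the inconsistency to Hölder continuous truths, such as Weierstrass functions.

The mechanism is the following. The data are informative up to some frequency $N$. The likelihood tunes $\alpha$ so that the prior energy per dyadic block, about $N^{-2\alpha}$, matches that of the truth near $N$. Beyond $N$ the posterior is close to the prior, which continues this energy over about $1/\alpha$ further blocks. The likelihood hardly penalizes these blocks, because its complexity term is quadratic in small variances. So $N^{-2\alpha}$ can tend to zero while the posterior variance $N^{-2\alpha}/(2\alpha)$ does not.

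Inconsistency has a long history in other models. Freedman [7] showed that it is generic in the sense of Baire category. Barron, Schervish and Wasserman [3] gave a prior on densities that has the Kullback–Leibler property but is not strongly consistent. Diaconis and Freedman [6] found a critical decay rate for the weights of a hierarchical prior in binary regression. Our results are in the spirit of these papers, but concern a procedure that was designed to be adaptive.

Section 2 states the results and Section 3 gives examples. The proofs are in Sections 4–7, and two elementary lemmas are deferred to Section 8.

### 1.1. Notation

The $\ell_2$-norm is $\|\cdot\|$, taken to be infinite outside $\ell_2$, and $S^\beta=\{\mu:\sum i^{2\beta}\mu_i^2<\infty\}$. The truth $\mu_0$ is fixed, and limits of random quantities are in probability under $\mu_0$. "With high probability" means with probability tending to one. Constants in $\lesssim$ and $\asymp$ depend only on $p$ and $C$, whereas $o$- and $O$-terms may depend on all fixed quantities. We put $q=1+2p$, $\bar a=a\wedge\frac14$ and $I(\alpha)=(\alpha-\alpha^2,\alpha]$.

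## 2. Main results

### 2.1. Description of the procedures

Let
$$x_i(\alpha)=n\kappa_i^2i^{-1-2\alpha},\qquad w_i(\alpha)=\frac{x_i(\alpha)}{1+x_i(\alpha)},\qquad v_i(\alpha)=\frac1{i^{1+2\alpha}+n\kappa_i^2}.$$
All three are nonincreasing in $\alpha$. The posterior for $\Pi_\alpha$ and the marginal log-likelihood are
$$\Pi_\alpha(\cdot\mid Y)=\bigotimes_i\mathcal N\big(w_iY_i/\kappa_i,\,v_i\big),\qquad \ell_n(\alpha)=\frac12\sum_i\big(nw_iY_i^2-\log(1+x_i)\big).\tag{2.1}$$
Both procedures of [9] have the form
$$\Pi(\cdot\mid Y)=\int\Pi_\alpha(\cdot\mid Y)\,dQ_n(\alpha).$$
For *empirical Bayes*, $Q_n$ is the point mass at a maximizer of $\ell_n$ over $[0,\log n]$. For *hierarchical Bayes*, $dQ_n\propto e^{\ell_n}d\lambda$, where the hyper-prior $\lambda$ is a probability measure on $(0,\infty)$.

We measure the limiting squared radius of the posterior by
$$\rho(\mu_0)=\inf\big\{t>0:\ \Pi(\|\mu-\mu_0\|^2>t\mid Y)\to0\big\}\in[0,\infty].$$
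Consistency at $\mu_0$ means that $\rho(\mu_0)=0$. We say that the posterior *disperses at level $t$* if, along a deterministic subsequence,
$$\sup_{\nu\in\ell_2}\Pi(\|\mu-\nu\|^2\le t\mid Y)\to0.$$
This implies $\rho(\mu_0)\ge t$, and it rules out concentration around any other centre as well.

### 2.2. The set of consistency

Define
$$N_\alpha=n^{1/(q+2\alpha)},\qquad\sigma_n(\alpha)=\frac{N_\alpha^{-2\alpha}}{2\alpha}.$$
For small $\alpha$, the number $\sigma_n(\alpha)$ approximates the total posterior variance $\sum v_i(\alpha)$ (Lemma 8.1). It decreases strictly from $\infty$ to $0$. Let $b_n(t)$ be the solution of $\sigma_n(\alpha)=t$. The truth enters through
$$\mathcal E_j=\sum_{2^j\le i<2^{j+1}}\mu_{0,i}^2,\qquad\Delta(\mu_0)=\limsup_{j\to\infty}\frac{j\,\mathcal E_j}{\log j}\in[0,\infty].$$

**Assumption 2.1.** For every $D>0$ and all sufficiently small $\alpha>0$,
$$\lambda(I(\alpha))\ge\exp\big(-(D/\alpha)^{1/(2\alpha)}\big).$$

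This holds if $\lambda$ has a density that exceeds $\exp(-e^{c/\alpha})$ near zero for some $c$. In particular it covers the exponential, gamma and inverse gamma hyper-priors proposed in [9].

The first theorem locates the hyper-parameter.

**Theorem 2.2.** *Consider the empirical Bayes procedure, or the hierarchical procedure under Assumption 2.1. There is a constant $K$, depending only on $p$ and $C$, such that the following hold for all $\mu_0\in\ell_2$ and $t>0$.*

*(i) If $t>K\Delta(\mu_0)$, then $Q_n[0,b_n(t)]\to0$.*

*(ii) If $t<\Delta(\mu_0)/K$, then $Q_n[0,b_n(t)]\to1$ along a subsequence.*

This leads to the answer to our question.

**Theorem 2.3.** *For the procedures of Theorem 2.2 and every $\mu_0\in\ell_2$,*
$$\Delta(\mu_0)/K\le\rho(\mu_0)\le K\Delta(\mu_0),$$
*and the posterior disperses at every level $t<\Delta(\mu_0)/K$. In particular, it is consistent at $\mu_0$ if and only if $\mathcal E_j=o(\log j/j)$.*

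The proof of Theorem 2.2 uses Assumption 2.1 only with $D=1/(6t)$. Hence the last assertion of Theorem 2.3 remains true if the assumption holds for just one value of $D$.

### 2.3. Arbitrary hyper-priors

Now let $\lambda$ be any probability measure on $(0,\infty)$, with distribution function $F$. Put
$$H(\alpha)=\sup_{a\ge\alpha}\Big(\log\frac{F(a)}{F(\alpha)}\Big)^{\gamma(a)},\qquad\gamma(a)=\frac{q+2a}{q(1+2a)},\qquad\Gamma(\lambda)=\limsup_{\alpha\downarrow0}\frac{H(\alpha)^{-2\alpha}}{2\alpha},$$
with $H(\alpha)=\infty$ if $F(\alpha)=0$. The exponent $\gamma$ is needed only in the ill-posed case, to cover hyper-priors with long gaps near zero.

A single truth turns out to be least favourable for all hyper-priors. For $j\ge1$ let $\mu^*_{2^j}=j^{-1/3}$ if $j$ is a cube and $\mu^*_{2^j}=j^{-1}$ otherwise, and let all other coordinates be zero. Then $\mu^*\in\ell_2$.

**Theorem 2.4.** *For every hyper-prior $\lambda$,*
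$$\max_{\mu_0\in\ell_2}\rho(\mu_0)=\rho(\mu^*)=\Gamma(\lambda).$$
*For all $\mu_0$ in a dense $G_\delta$ subset of $\ell_2$ containing $\mu^*$, the posterior disperses at every level $t<\Gamma(\lambda)$. If $p=0$, or if $F(\sqrt\alpha)\ge\sqrt{F(\alpha)}$ for all small $\alpha$, then*
$$\Gamma(\lambda)=\limsup_{\alpha\downarrow0}\frac1{2\alpha}\Big(\log\frac1{F(\alpha)}\Big)^{-2\alpha}.\tag{2.2}$$

So there are only two possibilities. If $\Gamma(\lambda)=0$, the posterior is consistent everywhere. Otherwise it is consistent only on a meagre set. Point masses have $\Gamma(\lambda)=0$, which recovers the consistency of each $\Pi_\alpha$.

### 2.4. Discussion on scaling

The family (1.2) can raise the energy at a given frequency only by lowering $\alpha$. One might therefore hope that a free scale parameter removes the problem. In fact it makes the problem worse. We show this in the direct problem $\kappa_i=1$, for the prior
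$$\alpha\ \text{and}\ 1/s\ \text{independent standard exponential},\qquad\mu\mid\alpha,s\sim\bigotimes_i\mathcal N(0,s\,i^{-1-2\alpha}).\tag{2.3}$$

**Theorem 2.5.** *Let $\kappa_i=1$ and use the prior (2.3).*

*(i) The posterior is consistent at every $\mu_0\in S^{1/2}$.*

*(ii) Let $0<\beta<1/2$ and let $m$ be a sufficiently large integer. Put $\mu_{0,i}=i^{-\beta}$ if $i$ is a power of $m$, and $\mu_{0,i}=0$ otherwise. Then, along a subsequence,*
$$\sup_{\nu\in\ell_2}\Pi\Big(\|\mu-\nu\|^2\le\frac{n^{(1-2\beta)/(1+2\beta)}}{\log n}\Bigm|Y\Big)\to0.$$

The truth in (ii) belongs to $S^{\beta'}$ for every $\beta'<\beta$, so the order $1/2$ in (i) is sharp. In the cosine basis it is the Weierstrass function $\sqrt2\sum_km^{-\beta k}\cos(\pi m^ky)$.

## 3. Illustration

Every truth of positive Sobolev regularity has $\Delta(\mu_0)=0$, in agreement with [9]. So does every truth whose block energies are nonincreasing, since then $j\mathcal E_j\to0$.

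On the other hand, let $\mu_{0,i}=k^{-2}$ for $i=2^{2^k}$, $k\ge1$, and $\mu_{0,i}=0$ otherwise. These are the coefficients of a continuous function with an absolutely convergent Fourier series, and $\Delta(\mu_0)=\infty$. By Theorem 2.3 and a diagonal argument, there is a subsequence along which the radius of every credible ball of fixed level tends to infinity.

For the role of the hyper-prior, suppose that $F(\alpha)=\exp(-\alpha^{-c/\alpha})$ near zero. Then (2.2) gives
$$\max_{\mu_0}\rho(\mu_0)=\begin{cases}\infty,&0<c<1/2,\\ 1/2,&c=1/2,\\ 0,&c>1/2.\end{cases}$$
The assumption on the hyper-prior in [9] does not restrict its decay at zero. A positive continuous density with this left tail, for $c>1/2$, and with an exponential right tail therefore gives a procedure that is both adaptive and consistent on all of $\ell_2$.

These results concern the untruncated priors. At $\alpha=b_n(t)$ almost all of the posterior variance lies in the coordinates $i>n^{1/(1+2p)}$, so a computation truncated at that level would not display it.

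## 4. Proof of Theorem 2.2

### 4.1. A deterministic criterion

Put $\theta_i=\sqrt n\kappa_i\mu_{0,i}$ and $T_\alpha=N_\alpha^{1+2\alpha}$. The quantity $T_\alpha$ is nondecreasing in $\alpha$, with $T_0=N_0$. Note that
$$\theta_i^2=x_i\,i^{1+2\alpha}\mu_{0,i}^2,\qquad(1-w_i)\theta_i^2=w_i\,i^{1+2\alpha}\mu_{0,i}^2.\tag{4.1}$$
With $\phi(x)=\log(1+x)-x/(1+x)\ge0$, let
$$A(\alpha)=\sum\phi(x_i),\qquad B(\alpha)=\sum(1-w_i)\theta_i^2,\qquad G=A+B.$$
Substituting $\sqrt nY_i=\theta_i+Z_i$ in (2.1) gives
$$2\ell_n=d_n-G+\xi,\qquad\xi=\sum w_i(Z_i^2-1)-2\sum(1-w_i)\theta_iZ_i,\tag{4.2}$$
where $d_n=\sum(\theta_i^2+2\theta_iZ_i)$ does not depend on $\alpha$.

**Lemma 4.1.** *There is $\eta>0$ such that, with high probability, for all $\alpha\in[0,\frac14]$ and $a\ge0$,*
$$2\ell_n(\alpha)-2\ell_n(a)\ge G(\bar a)-G(\alpha)-N_0^{1-\eta}.$$

*Proof.* By Lemma 8.1, $\operatorname{var}\xi(0)\le2\sum w_i(0)^2+4B(0)=O(N_0)$. Moreover,
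$$\xi'(\alpha)=-2\sum w_i(1-w_i)(Z_i^2-1+2\theta_iZ_i)\log i.$$
By (4.1) and the bound on $w_i$ in Lemma 8.1, uniformly in $\alpha\le\frac14$,
$$\operatorname{var}\xi'(\alpha)\le16\sum w_i^2(1+i^{1+2\alpha}\mu_{0,i}^2)\log^2i=O(T_\alpha\log^2n)=O(N_0^{3/2}\log^2n).$$
These bounds show that the series for $\xi$, whose terms are independent and centred, converges almost surely in the Hilbert space $H^1[0,\frac14]$. This justifies the differentiation and shows that $\ell_n$ is continuous at $0$. It also follows that
$$\sup_{[0,1/4]}|\xi|\le|\xi(0)|+\int_0^{1/4}|\xi'|=O_P(N_0^{3/4}\log n).$$
For $a>\frac14$, monotonicity of the $w_i$ gives $2\ell_n(a)\le2\ell_n(\frac14)+\sum\log(1+x_i(\frac14))$. By Lemma 8.1 the last sum is $O(N_{1/4})=O(N_0^{q/(q+1/2)})$. ∎

### 4.2. Proof of (i)

We follow the idea of [9] of examining the sign of the expected score. By (4.1),
$$-\tfrac12G'(\alpha)=\sum w_i^2\log i-\sum w_i^2i^{1+2\alpha}\mu_{0,i}^2\log i.\tag{4.3}$$
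Up to normalization, the second sum corresponds to the function $h_n$ of [9].

Let $\alpha_1=b_n(t/4)$ and $j=\lfloor\log_2N_{\alpha_1}\rfloor$. Consider $\alpha\in[0,\alpha_1]$ and put $J=\log_2N_\alpha$. Then $J\ge j$, and $J\sim j$ uniformly by Lemma 8.2. The first sum in (4.3) is $\gtrsim jN_\alpha$. For $2^k\le i<2^{k+1}$, Lemma 8.1 gives
$$w_i^2i^{1+2\alpha}\log i\lesssim T_\alpha\Big(\frac i{N_\alpha}\wedge\frac{N_\alpha}i\Big)\log i\lesssim jT_\alpha2^{-|k-J|/2}.$$
Splitting at $k=j/2$, we find
$$\sum_k2^{-|k-J|/2}\mathcal E_k\lesssim2^{-j/4}\|\mu_0\|^2+\sup_{k\ge j/2}\mathcal E_k\lesssim\big(\Delta(\mu_0)+o(1)\big)\frac{\log j}j.$$
Also $T_\alpha/N_\alpha\le N_{\alpha_1}^{2\alpha_1}\lesssim j/(t\log j)$ for large $n$, by Lemma 8.2. The second sum in (4.3) is therefore $\lesssim jN_\alpha(\Delta(\mu_0)+o(1))/t$. If $K$ is large enough, it follows that for some $c>0$ and all large $n$,
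$$-G'\ge cjN_{\alpha_1}\quad\text{on }[0,\alpha_1].$$

Lemma 8.2 shows that $\sigma_n(\alpha_1-1/(2j))\to t/2$, so eventually $b_n(t)\le\alpha_1-1/(2j)$. It also shows that $\alpha_1^2=o(1/j)$ and $N_0^{1-\eta}=o(N_{\alpha_1})$. By Lemma 4.1, with high probability,
$$\ell_n(\alpha)-\ell_n(a)\ge cN_{\alpha_1}/8\qquad\text{for all }\alpha\in I(\alpha_1),\ a\le b_n(t).$$
This settles the empirical Bayes case. In the hierarchical case it gives $Q_n[0,b_n(t)]\le e^{-cN_{\alpha_1}/8}/\lambda(I(\alpha_1))$. The bound tends to zero, because
$$\log\frac1{\lambda(I(\alpha_1))}\le(6t\alpha_1)^{-1/(2\alpha_1)}=12^{-1/(2\alpha_1)}N_{\alpha_1}=o(N_{\alpha_1}).\qquad∎$$

### 4.3. Proof of (ii)

We need a comparison of one small regularity with all larger ones. It will be used again in Section 6.

**Lemma 4.2.** *Let $n\to\infty$ along a subsequence, and let $\alpha=\alpha_n$ satisfy $\sigma_n(\alpha)\to u\in(0,\infty)$. Put $j=\lfloor\log_2N_\alpha\rfloor$ and fix $\varepsilon\in(0,1]$. With high probability, for all $\alpha'\in I(\alpha)$ and $a\ge\alpha+\varepsilon/j$,*
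$$\ell_n(\alpha')-\ell_n(a)\ge K_1\varepsilon\Big(T_\alpha\mathcal E_j+T_{\bar a}\min_{j/2\le k\le j}\mathcal E_k\Big)-K_2N_\alpha,$$
*where $K_1,K_2>0$ depend only on $p$ and $C$.*

*Proof.* By monotonicity,
$$G(\bar a)-G(\alpha')\ge\sum\big(w_i(\alpha)-w_i(\bar a)\big)\theta_i^2-A(\alpha'),$$
and all terms of the sum are nonnegative. Lemmas 8.1 and 8.2 give $A(\alpha')\lesssim N_{\alpha-\alpha^2}\sim N_\alpha$ and $N_0^{1-\eta}=o(N_\alpha)$.

For $i\ge2^{j/2}$ we have $x_i(\alpha)/x_i(\bar a)=i^{2(\bar a-\alpha)}\ge2^\varepsilon$. For such $i$ it follows that $w_i(\alpha)-w_i(\bar a)\gtrsim\varepsilon$ whenever $x_i(\alpha)\asymp1$ or $x_i(\bar a)\asymp1$.

On the $j$th block $x_i(\alpha)\asymp1$, so by (4.1) this block contributes $\gtrsim\varepsilon T_\alpha\mathcal E_j$. On the block $k=\lfloor\log_2N_{\bar a}\rfloor$ we have $x_i(\bar a)\asymp1$, and $j/2\le k\le j$ because $N_\alpha^{2/3}\le N_{\bar a}\le N_\alpha$. This block contributes $\gtrsim\varepsilon T_{\bar a}\mathcal E_k$. The sum is at least the average of the two contributions, and Lemma 4.1 finishes the proof. ∎

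Suppose now that $\Delta(\mu_0)>Kt$, and let $j\to\infty$ through values with $\mathcal E_j\ge Kt\log j/j$. Define $\alpha$ and $n$ by
$$2^{-2\alpha j}=6t\alpha,\qquad n=\lceil2^{j(q+2\alpha)}\rceil.$$
Then $\lfloor\log_2N_\alpha\rfloor=j$ and $\sigma_n(\alpha)\to3t$. By Lemma 8.2, $\sigma_n(\alpha+1/(2j))\to3t/2$, so eventually $\alpha+1/(2j)\le b_n(t)$. The same lemma gives $T_\alpha\mathcal E_j\ge KN_\alpha/5$ for large $j$.

Apply Lemma 4.2 with $\varepsilon=1/2$. If $K$ is large enough, then with high probability
$$\ell_n(\alpha')-\ell_n(a)\ge2N_\alpha\qquad\text{for all }\alpha'\in I(\alpha),\ a>b_n(t).$$
This settles the empirical Bayes case. In the hierarchical case,
$$\log\frac1{\lambda(I(\alpha))}\le(6t\alpha)^{-1/(2\alpha)}=2^j\le N_\alpha,$$
and hence $Q_n(b_n(t),\infty)\le e^{-N_\alpha}$ with high probability. ∎

## 5. Proof of Theorem 2.3

The theorem follows from Theorem 2.2 and the next lemma, which needs no assumption on $\lambda$.

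**Lemma 5.1.** *Consider either procedure, and let $t>0$.*

*(i) If $Q_n[0,b_n(t)]\to0$, then $\rho(\mu_0)\le t$.*

*(ii) If $Q_n[0,b_n(t)]\to1$ along a subsequence, then the posterior disperses at every level $t'<t$.*

*Proof.* Write $b=b_n(t)$. Then $b\to0$ and $N_b^{-2b}=2bt\to0$, so $\sum v_i(b)\to t$ by Lemma 8.1. Also $\max_iv_i(b)\le\max_i(i+n\kappa_i^2)^{-1}\to0$. For independent standard normal $\zeta_i$, Chebyshev's inequality gives
$$S_n:=\sum v_i(b)\zeta_i^2\to t.$$

(ii) By Anderson's inequality [2], a ball of given radius has the largest Gaussian measure when it is centred at the mean. Apply this to finitely many coordinates and pass to the limit. For all $\alpha\le b$ and all $\nu$ we get
$$\Pi_\alpha(\|\mu-\nu\|^2\le t'\mid Y)\le\Pr(S_n\le t')\to0.$$
Integrating with respect to $Q_n$ gives the assertion.

(i) Represent a draw from $\Pi_\alpha(\cdot\mid Y)$ as $\mu_i=w_iY_i/\kappa_i+\sqrt{v_i}\,\zeta_i$. For $\alpha\ge b$,
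$$\|\mu-\mu_0\|\le S_n^{1/2}+\Big(\sum\frac{w_i(b)^2Z_i^2}{n\kappa_i^2}\Big)^{1/2}+\Big(\sum(1-w_i(\alpha))^2\mu_{0,i}^2\Big)^{1/2}.$$
The second term has second moment $\lesssim N_b^{-2b}\to0$. For the third term, by dominated convergence, it suffices to show that $Q_n(\alpha:w_i(\alpha)\le1-\varepsilon)\to0$ for each $\varepsilon>0$ and each $i$ with $\mu_{0,i}\ne0$.

Fix an interval $[a_1,a_2]\subset(0,\infty)$, of positive $\lambda$-mass in the hierarchical case. For large $n$ we have $w_i(a)\ge1-\varepsilon/2$ for all $a$ in this interval. If $w_i(\alpha)\le1-\varepsilon$, then $\alpha>a$, and so
$$2\ell_n(a)-2\ell_n(\alpha)\ge\tfrac12\varepsilon nY_i^2-\sum_k\log(1+x_k(a_1)).$$
The last sum is $O(N_{a_1})=o(n)$, while $Y_i\to\kappa_i\mu_{0,i}\ne0$. The right side thus tends to infinity, which proves the claim for both procedures. ∎

## 6. Proof of Theorem 2.4

If $F$ vanishes at some positive point, then $\Gamma(\lambda)=0$ and Lemma 5.1(i) applies for every $t$. So assume that $F>0$ on $(0,\infty)$. We shall use that $T_a=N_0^{1/\gamma(a)}$ and $\gamma(a)\le1$.

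### 6.1. Upper bound

Let $t>\Gamma(\lambda)$ and $b=b_n(t)$. By Lemma 8.2, $N_0^{-2b}\sim2bt$. Hence $\liminf(H(b)/N_0)^{2b}>1$, and $H(b)/N_0\to\infty$. By the definition of $H$ there are $a=a_n\ge b$ and $\omega_n\to\infty$ such that
$$\log\frac{F(a)}{F(b)}\ge2\omega_nT_a.$$
Since $F(a)/F(\bar a)\le1/F(\frac14)$, this gives $\log(F(\bar a)/F(b))\ge\omega_nT_{\bar a}$ for large $n$.

By Lemma 8.1, $0\le G=O(T_{\bar a})$ uniformly on $[0,\bar a]$. By Lemma 4.1, the oscillation of $\ell_n$ on $[0,\bar a]$ is then at most $K'T_{\bar a}$ with high probability, for a constant $K'$. On this event,
$$Q_n[0,b]\le\frac{F(b)}{F(\bar a)}e^{K'T_{\bar a}}\le e^{(K'-\omega_n)T_{\bar a}}\to0.$$
Lemma 5.1(i) yields $\rho(\mu_0)\le t$ for every $\mu_0\in\ell_2$.

### 6.2. Lower bound

Let $\mu_0$ differ from $\mu^*$ in finitely many coordinates. Then $\mathcal E_k\ge k^{-2}$ for all large $k$, and $\mathcal E_k=k^{-2/3}$ for all large cubes $k$. Fix $0<t<u<u'<\Gamma(\lambda)$ and $\varepsilon\in(0,1]$ with $4^{-\varepsilon}u>t$. The function $M(\alpha)=(2\alpha u')^{-1/(2\alpha)}$ is decreasing near zero, and $H(\alpha_0)\le M(\alpha_0)$ along a sequence $\alpha_0\downarrow0$.

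We first find a short interval that carries enough prior mass. Put $\alpha_{l+1}=\alpha_l-\alpha_l^2$. The intervals $I(\alpha_l)$ partition $(0,\alpha_0]$, and $\sum_l\alpha_l^2=\alpha_0<1$. So some $\alpha=\alpha_l$ satisfies $\lambda(I(\alpha))\ge\alpha^2F(\alpha_0)$. Write $I=I(\alpha)$ and $M=M(\alpha)$, and note that $M\ge H(\alpha_0)$. For all $a\ge\alpha$,
$$\log\frac{F(a)}{\lambda(I)}\le2\log\frac1\alpha+M^{1/\gamma(a)}\le2M^{1/\gamma(a)}.\tag{6.1}$$

Next we choose the sample size. Let $y$ solve $2^{-2\alpha y}=2\alpha u$, let $j$ be a cube nearest to $y$, and put $n=\lceil2^{j(q+2\alpha)}\rceil$. Since $y=O(\alpha^{-1}\log(1/\alpha))$, we have $\alpha|j-y|=O(\alpha y^{2/3})\to0$. Hence $\sigma_n(\alpha)\to u$, and $\lfloor\log_2N_\alpha\rfloor=j$.

By Lemma 8.2, eventually $\alpha+\varepsilon/j\le b_n(t)$, and $(M/N_0)^{2\alpha}\to u/u'<1$. So $M/N_0$ is exponentially small in $1/\alpha$, and in particular it is $o(j^{-2})$. We now apply (6.1) at $\bar a$, together with $M^{1/\gamma(\bar a)}\le T_{\bar a}M/N_0$ and $F(a)\le F(\bar a)/F(\frac14)$. This gives
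$$\log\frac{F(a)}{\lambda(I)}=o(j^{-2}T_{\bar a}),\qquad\text{uniformly in }a\ge\alpha.\tag{6.2}$$

Because $j$ is a cube, Lemma 8.2 shows that $T_\alpha\mathcal E_j/N_\alpha\to\infty$. By Lemma 4.2 and (6.2), with high probability, for all $\alpha'\in I$ and $a>b_n(t)$,
$$\ell_n(\alpha')-\ell_n(a)\ge K_1\varepsilon j^{-2}T_{\bar a}\ge2\log\frac{F(a)}{\lambda(I)}+\omega_n,$$
where now $\omega_n=\frac12K_1\varepsilon j^{-2}N_0\to\infty$. Consequently
$$Q_n(b_n(t),\infty)\le e^{-\omega_n}\lambda(I)\int_{(\alpha,\infty)}\frac{d\lambda(a)}{F(a)^2}\le e^{-\omega_n}\frac{\lambda(I)}{F(\alpha)}\le e^{-\omega_n}.$$
The second inequality also holds when $\lambda$ has atoms, by the quantile transformation and $F(F^{-1}(z))\ge z$.

Let $g_n(\mu_0)$ be the expectation of $Q_n(b_n(t),\infty)$ under $\mu_0$. This function is continuous on $\ell_2$, because the law of $Y$ is continuous in total variation. The set
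$$\{\liminf_ng_n=0\}=\bigcap_{k\ge1}\bigcup_{n\ge k}\{g_n<1/k\}$$
is therefore a $G_\delta$. We have just shown that it contains all finite modifications of $\mu^*$, which are dense. Intersecting over rational $t\in(0,\Gamma(\lambda))$ and applying Lemma 5.1(ii) proves the first two assertions.

### 6.3. Proof of (2.2)

Let $L=\log(1/F(\alpha))$, which tends to infinity as $\alpha\downarrow0$. If $p=0$, then $\gamma\equiv1$ and $H=L$. If $F(\sqrt\alpha)\ge\sqrt{F(\alpha)}$, the choice $a=\sqrt\alpha$ and the bound $\gamma(a)\ge1-2a$ give $(L/2)^{1-2\sqrt\alpha}\le H\le L$. With $z=L^{-2\alpha}/(2\alpha)$, this yields
$$z\le\frac{H^{-2\alpha}}{2\alpha}\le(1+o(1))\,z^{1-2\sqrt\alpha}.$$
So the two upper limits agree. ∎

## 7. Proof of Theorem 2.5

Put $r=1+2\alpha$ and $N=(ns)^{1/r}$. Formulas (2.1) and (4.2) remain valid with $x_i=(N/i)^r$ and $v_i=w_i/n$. The weights $w_i$ now decrease in $i$ and satisfy $w_i\le1\wedge(N/i)$.

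Standard integrals give
$$c_r:=\int_0^\infty\phi(y^{-r})\,dy=\frac{\pi(1-1/r)}{\sin(\pi(1-1/r))}.$$
This function is increasing, with $c_1=1$ and $c_2=\pi/2$, and $c_r\ge1\vee(r-1)\ge r/2$. Compare $A$ with an integral, using $\int_0^1\phi((N/y)^r)\,dy\le r(1+\log(1+N))$. We obtain
$$c_r\big(N-2-2\log(1+N)\big)_+\le A\le c_rN.\tag{7.1}$$
The variable $U=\sup_kk^{-2/3}|\sum_{i\le k}(Z_i^2-1)|$ is almost surely finite. Summation by parts gives, simultaneously for all $\alpha$ and $s$,
$$\Big|\sum w_i(Z_i^2-1)\Big|\le U\sum w_ii^{-1/3}\le5UN^{2/3}.\tag{7.2}$$

### 7.1. Consistency on $S^{1/2}$

The tail sums $R_k=\sum_{i\ge k}\theta_iZ_i$ have the joint law of a Brownian motion at the times $t_k=\sum_{i\ge k}\theta_i^2$. Hence $V_n=\sup_k(2|R_k|-t_k/2)=O_P(1)$. With $w_0=1$,
$$2\Big|\sum(1-w_i)\theta_iZ_i\Big|=2\Big|\sum(w_{k-1}-w_k)R_k\Big|\le B/2+V_n.$$
Together with (7.1) and (7.2), this shows that $|\xi|\le G/2+O_P(1)$, uniformly in $(\alpha,s)$. Thus
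$$-\tfrac34G-O_P(1)\le\ell_n-d_n/2\le-\tfrac14G+O_P(1).\tag{7.3}$$

Fix $\delta\in(0,1)$. Consider the set where $\delta\le s\le2\delta$ and $\frac12\le\alpha\le\frac12+1/\log n$, whose prior mass is of order $1/\log n$. On this set, for large $n$, we have $N\asymp\sqrt{\delta n}$ and $A\lesssim\sqrt{\delta n}$. Since $1-w_i\le1\wedge(i/N)^2$ there, dominated convergence gives
$$B\le\frac nN\sum i\mu_{0,i}^2\Big(\frac iN\wedge\frac Ni\Big)=o(\sqrt n).$$
As $\delta$ is arbitrary, the prior integral of $e^{\ell_n-d_n/2}$ is at least $e^{-o_P(\sqrt n)}$.

The prior mass of $\{s<n^{-1/2}\}$ is $e^{-\sqrt n}$. By (7.3), the posterior therefore concentrates on
$$\{G\le\sqrt n/4,\ s\ge n^{-1/2}\}.$$
On this set $N\le\sqrt n/2$ by (7.1), while $N^{1+2\alpha}=ns\ge\sqrt n$. Hence $N^{2\alpha}\ge2$, and $\alpha\ge\log2/\log n$.

It remains to bound the three parts of the error on this set. The posterior variance is $\sum v_i\le n^{-1}N(1+1/(2\alpha))=O(n^{-1/2}\log n)$. The squared bias is at most $B/n\le n^{-1/2}$. The squared stochastic error of the posterior mean is at most $n^{-1}\sum(1\wedge\sqrt n/i)^2Z_i^2=O_P(n^{-1/2})$. This proves (i).

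### 7.2. Divergence at Weierstrass functions

Let $M\to\infty$ through the powers of $m$, and put $n=\lceil\frac32M^{1+2\beta}\rceil$. We use the coordinates $(x,r)$, where $x=x_M$. Then $x_i=x(M/i)^r$, $N=Mx^{1/r}$ and $s=xM^r/n$. Choose $m\ge3$ so large that
$$\delta:=2\sum_{l\ge1}\big(m^{-2\beta l}+m^{-(1-2\beta)l}\big)\,l\log m<10^{-3}.$$
Using $1-w_i\le i/(Mx)$ for $i<M$, we have for large $M$
$$\theta_M^2\sim\tfrac32M,\qquad\sum_{i>M}\theta_i^2\le\delta M,\qquad\sum_{i<M}(1-w_i)\theta_i^2\Big(1\vee\log\frac Mi\Big)\le\frac{\delta M}x.\tag{7.4}$$
Since $\beta<1/2$, also $\sum|\theta_iZ_i|=O_P(\sqrt n)=o_P(M)$.

The prior density of $(x,r)$ is $f=(2xs)^{-1}e^{-(r-1)/2-1/s}$. On the rectangle $\mathcal R=[0.1,0.4]\times(1,2]$ we have $1/s=O(M^{2\beta})$. Hence both $\log f$ and $\partial_r\log f$ are $o(M)$, uniformly on $\mathcal R$.

*Step 1: the posterior concentrates on $\mathcal R$.* Define
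$$\Psi=\frac1M\Big(2\ell_n-\sum_{i<M}\theta_i^2\Big),\qquad\Phi(x,r)=\frac{3x}{2(1+x)}-c_rx^{1/r}.$$
Fix $\varepsilon\in(0,1)$. On $\{N\ge\varepsilon M\}$, (7.1) and (7.2) give $A-\sum w_i(Z_i^2-1)=(1+o_P(1))c_rN$ uniformly. On $\{N<\varepsilon M\}$ we have $x<\varepsilon$, and so $\Psi\le\frac32\varepsilon+\delta+o_P(1)$. As $\varepsilon$ is arbitrary, (7.4) yields the uniform bounds
$$\Psi\le(\Phi\vee0)+\delta+o_P(1)\ \text{ everywhere},\qquad\Psi\ge\Phi-10\delta-o_P(1)\ \text{ on }\mathcal R.$$

The inequalities $\sqrt x\ge2x/(1+x)$ and $c_2>3/2$ show that $\Phi<0$ if $x\ge1$ or $r\ge2$. For $x<1$ we have $\Phi(x,r)\le\Phi(x,1)$. The function $\Phi(\cdot,1)$ is concave, and its maximum, attained at $x=\sqrt{3/2}-1$, exceeds $0.05$. Its values at $0.1$ and $0.4$ are below $0.037$.

Thus $\Phi\le0.037$ outside $\mathcal R$, whereas $\Phi\ge0.05$ on a fixed nonempty open subset of $\mathcal R$. This subset has prior mass $e^{-o(M)}$. Since $11\delta<0.013$, the posterior mass of $\mathcal R$ tends to one.

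*Step 2: the regularity collapses.* Differentiating at fixed $x$, we get
$$2\partial_r\ell_n=\sum\Big(-w_i^2+w_i(1-w_i)\big(\theta_i^2+2\theta_iZ_i+Z_i^2-1\big)\Big)\log\frac Mi.$$
We bound the contributions uniformly on $\mathcal R$. By Riemann approximation, with envelope $|\log y|(1\wedge y^{-2})$,
$$\frac1M\sum w_i^2\log\frac Mi\to\partial_r(c_rx^{1/r})\ge\frac{x^{1/r}}{r^2}\log\frac1x\ge0.022.$$
The terms with $\theta_i^2$ are nonpositive for $i\ge M$, and those with $i<M$ add up to at most $10\delta M$ by (7.4).

For the random terms, put $h(y)=xy^r(x+y^r)^{-2}\log(1/y)$. This function is bounded, so $\sum h(i/M)\theta_iZ_i=o_P(M)$. Moreover $|h'(y)|\lesssim(1+|\log y|)(1\wedge y^{-2})$, and summation by parts gives
$$\Big|\sum h(i/M)(Z_i^2-1)\Big|\le UM^{2/3}\int_0^\infty y^{2/3}|h'(y)|\,dy=o_P(M).$$

With high probability, the logarithm of the posterior density therefore has $r$-derivative at most $-M/200$ on $\mathcal R$. Conditionally on $\mathcal R$ and on $x$, the variable $r-1$ is then stochastically smaller than an exponential variable with mean $200/M$. So the posterior concentrates on the part of $\mathcal R$ where $r-1\le\sqrt{\log n}/M$. There
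$$\sum v_i\ge\frac x{2n}\sum_{i\ge M}\Big(\frac Mi\Big)^r\ge\frac{xM}{2n(r-1)}\gtrsim\frac{n^{(1-2\beta)/(1+2\beta)}}{\sqrt{\log n}},$$
while $\max v_i\le1/n$. The inequalities of Chebyshev and Anderson now give (ii), as in the proof of Lemma 5.1. ∎

## 8. Auxiliary lemmas

The sums in the first lemma are of a type familiar from [9, 10]. What matters here is that the constants stay bounded as $\alpha\downarrow0$.

**Lemma 8.1.** *Let $\alpha\in[0,\frac14]$ and $N=N_\alpha$. Then $x_i\asymp(N/i)^{q+2\alpha}$ and $w_i\asymp1\wedge(N/i)^{q+2\alpha}$. Furthermore,*
$$A(\alpha)+\sum w_i^2\lesssim N,\qquad B(\alpha)\lesssim T_\alpha\|\mu_0\|^2,\qquad\sum\frac{w_i^2}{n\kappa_i^2}\lesssim N^{-2\alpha},$$
*and for $\alpha>0$,*
$$\Big|\sum v_i-\sigma_n(\alpha)\Big|\lesssim N^{-2\alpha}.$$
*For every fixed $a>0$ we have $\sum\log(1+x_i(a))=O(N_a)$.*

*Proof.* The orders of $x_i$ and $w_i$ follow from (1.1). They imply $w_ii^{1+2\alpha}\lesssim T_\alpha$, which with (4.1) bounds $B$.

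Next, $\phi(x)\le\log(1+x)\wedge x^2$, and
$$\sum_{i\le N}\log(1+x_i)\lesssim\sum_{i\le N}\big(1+\log(N/i)\big)\lesssim N,\qquad\sum_{i>N}x_i^2\lesssim N.$$
This bounds $A$ and $\sum w_i^2$. The last assertion follows in the same way, since $\sum_{i>N_a}x_i(a)=O(N_a)$ for fixed $a>0$.

Finally,
$$\sum_{i\le N}\frac1{n\kappa_i^2}\lesssim\frac{N^q}n=N^{-2\alpha},\qquad\sum_{i>N}w_ii^{-1-2\alpha}\lesssim N^{-2\alpha},\qquad\Big|\sum_{i>N}i^{-1-2\alpha}-\sigma_n(\alpha)\Big|\le N^{-1-2\alpha}.$$
Since $v_i=w_i/(n\kappa_i^2)=(1-w_i)i^{-1-2\alpha}$, these give the two remaining bounds. ∎

**Lemma 8.2.** *Let $n\to\infty$, possibly along a subsequence, and let $\alpha=\alpha_n$ satisfy $\sigma_n(\alpha)\to u\in(0,\infty)$. Put $j=\lfloor\log_2N_\alpha\rfloor$. Then*
$$j\sim\log_2N_0,\qquad2\alpha\sim\frac{\log j}{j\log2},\qquad N_\alpha^{-2\alpha}\sim N_0^{-2\alpha}\sim2\alpha u,$$
*and eventually $N_\alpha\ge N_0/j$. Uniformly for bounded $h\in\mathbb R$,*
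$$\sigma_n(\alpha+h/j)\sim4^{-h}u,\qquad N_{\alpha+h/j}\sim4^{-h/q}N_\alpha.$$

*Proof.* Since $\sigma_n$ is decreasing and $\sigma_n(a)\to0$ for fixed $a>0$, we have $\alpha\to0$. Hence $\log N_\alpha\sim\log N_0$.

The hypothesis says that $N_\alpha^{-2\alpha}\sim2\alpha u$, so $2\alpha\log N_\alpha=\log(1/\alpha)+O(1)$. Taking logarithms again gives $\log(1/\alpha)\sim\log j$, and the asymptotics of $\alpha$ follow.

For every $a$ we have $N_a/N_0=(N_a^{-2a})^{1/q}$. This gives $N_\alpha\ge N_0/j$ eventually. Since $j^{2\alpha}\to1$, it also gives $N_0^{-2\alpha}\sim N_\alpha^{-2\alpha}$.

The derivative of $a\mapsto\log N_a^{-2a}$ is $-2q(q+2a)^{-2}\log n$, which is asymptotic to $-j\log4$ for $a=\alpha+O(1/j)$. As $j\alpha\to\infty$, the last two assertions follow. ∎
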